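# The Critical Degree of Social Learning With Data-Driven Neighbor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized Bayesian learning, agents may use their data to decide whom to listen to. The BayGO rule, for example, pools each posterior with that of the most divergent neighbor. We ask how many neighbors an agent can choose from before the choice itself destroys learning. For identical agents with batch size $b$ and self-weight $\delta$, the answer is $\exp(bC_\delta+o(b))$, where $C_\delta$ is an explicit discounted Chernoff information. Below this degree, every rule with self-weights at least $\delta$ learns the truth on every graph, even if an adversary who knows all future data sets the weights. At this exponential scale, BayGO starts to fail on the complete graph, although each agent would succeed alone. For two hypotheses, the failure is almost sure from every prior. In that case we also find the learning rate of BayGO below the threshold. To first order in $b$, it is the lowest rate of any rule on any graph of the same degree.**

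***Index Terms*—Bayesian learning, social learning, graph optimization, selection bias, Chernoff information, phase transition.**

## I. Introduction

Networks of sensors and personal devices often learn a common model by exchanging posteriors in place of raw data. In non-Bayesian social learning, each agent alternates a local Bayesian update with a geometric average of nearby posteriors. The averaging weights affect the speed of learning, so it is tempting to tune them as data arrive.

AlShammari, Weeraddana, and Bennis [1] do this in BayGO. Each agent keeps weight $\delta$ for itself and gives the rest to the neighbor farthest from it in Kullback-Leibler (KL) divergence. However, a neighbor may be far away because it is well informed or because its recent samples were misleading. The more neighbors there are, the more misled the worst of them is. We determine the number of neighbors at which this effect cancels the information in the data.

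### A. Related Works

Social learning is well understood when the weights are independent of the observations. Exponential convergence holds for fixed graphs [2] and prescribed time-varying graphs [3]. The closest model to ours is that of İnan et al. [4]. It has the same update as BayGO, but the neighbor is drawn at random, and learning succeeds at every degree. Prescribed nonlinear aggregation rules are treated in [5], [6], [7]. In [6], such rules are rewritten as geometric averages with random weights. These results rely on the structure of the aggregation functions and do not cover arbitrary data-dependent weights.

Averaging with the most distant neighbor appears in greedy gossip [8] and maximal-dissent optimization [9]. There, both endpoints of the chosen edge move, and the network average is preserved. In BayGO only the listener moves, so selection can create a drift. The convergence analysis in [1, Theorem 2 and Lemma 1] does not capture this drift, because its concentration step treats the weights as constants. Our results show that BayGO need not converge, even with bounded, identifiable likelihoods.

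Drift caused by repeated maximization is known in noisy max-consensus [10], last-passage percolation [11], and branching random walks [12]. These are analogues of the case $\delta=0$, where one can take a union bound over paths. For $\delta>0$, we instead count visits to distinct agents, an idea borrowed from greedy lattice animals [13]. Discounted sums of log-likelihood ratios and their large deviations also occur in adaptive social learning [14]. There the discount is built into the update, whereas here it arises from pooling.

### B. Contributions and Organization

- We give a learning guarantee for all data-dependent weights with self-weights at least $\delta$. Its rate depends on the graph only through the maximum degree (**Theorem 1**).
- For two hypotheses, we show that BayGO on the complete graph matches this worst-case rate, and almost surely fails beyond the point where the rate vanishes. Adding well-informed agents does not prevent the failure (**Theorem 2**).
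- We determine the exponent of the critical degree for every finite identifiable model with bounded log-likelihood ratios. It is the same for BayGO as for an all-knowing adversary (**Theorem 3**).

*Paper Organization:* Section II gives the model, Section III states the results, and Section IV evaluates them in an example. Section V concludes. The proofs are in the appendix.

*Notation:* Logarithms are natural, superscripts on beliefs and weights index rounds, and $\sigma(x)=e^x/(1+e^x)$.

## II. System Model and Problem Formulation

There are $M$ agents. Agent $i$ has a nonempty set $\mathcal S_i$ of neighbors other than itself, and $\Delta=\max_i|\mathcal S_i|$. The hypothesis set $\Theta$ has $K\ge2$ elements, and $\theta^*$ is the true one. In round $t\ge1$, agent $i$ draws $b$ samples $o_{i,1}^t,\dots,o_{i,b}^t$ from $l_i(\cdot|\theta^*)$. All samples are independent. The agent computes

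$$\nu_i^t(\theta)\propto\mu_i^{t-1}(\theta)\prod_{n=1}^b l_i(o_{i,n}^t|\theta),\tag{1}$$

$$\mu_i^t(\theta)\propto\prod_{j=1}^M\nu_j^t(\theta)^{W_{ij}^t}.\tag{2}$$

Thus the local step is Bayes' rule applied to the batch, as in the regression experiment of [1].

Fix $\delta\in(0,1)$. A *rule* is any sequence of random row-stochastic matrices $W^t$ with $W_{ii}^t\ge\delta$ and $W_{ij}^t=0$ for $j\notin\mathcal S_i\cup\{i\}$. These are the constraints of the graph optimization problem in [1]. A rule may depend on $\theta^*$ and on all samples, past and future. *BayGO* is the rule

$$W_{ii}^t=\delta,\qquad W_{iJ(i)}^t=1-\delta,\qquad J(i)=\arg\max_{j\in\mathcal S_i}D_{\rm KL}(\nu_i^t\|\nu_j^t),\tag{3}$$

with ties broken by the smallest index.

*Assumption 1:* The priors $\mu_i^0$ are deterministic and positive. For $\theta\ne\theta^*$, the one-sample log-likelihood ratio $\xi_i(\theta)=\log\frac{l_i(o|\theta)}{l_i(o|\theta^*)}$ satisfies $|\xi_i(\theta)|\le A$ and is not almost surely zero.

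Under Assumption 1, which holds throughout, every agent could learn alone. An isolated agent rejects $\theta$ at the exponential rate $bD_{\rm KL}(l_i(\cdot|\theta^*)\|l_i(\cdot|\theta))$.

*Definition 1:* A rule is *consistent* on a graph if, for all positive priors, $\mu_i^t(\theta^*)\to1$ almost surely for every $i$.

Our problem is to find the smallest degree at which consistency can fail.

For $\theta\ne\theta^*$, put

$$r_i^t(\theta)=\log\frac{\nu_i^t(\theta)}{\nu_i^t(\theta^*)},\qquad x_i^t(\theta)=\log\frac{\mu_i^t(\theta)}{\mu_i^t(\theta^*)}.$$

Suppressing $\theta$, updates (1) and (2) become

$$r^t=x^{t-1}+\lambda^t,\qquad x^t=W^tr^t,\tag{4}$$

where $\lambda_i^t$ is a sum of $b$ independent copies of $\xi_i(\theta)$.

## III. Learning Rate and Critical Degree

### A. Discounted Chernoff Information

For a bounded random variable $\xi$, let $g(u)=-\log\mathbb Ee^{u\xi}$, and define

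$$G(s)=\sum_{k\ge0}g(\delta^ks),\qquad C_\delta=\sup_{s>0}G(s),\qquad R(\beta)=(1-\delta)\sup_{s>0}\frac{G(s)-\beta}{s}.\tag{5}$$

When $\xi=\xi(\theta)$ comes from a model $l$, we write $g_\theta$, $G_\theta$, $C_\delta(\theta)$, and $R_\theta$. We call $C_\delta(\theta)$ the *discounted Chernoff information*. Keeping only the term $k=0$ gives the usual Chernoff information $C_0(\theta)$.

The function $g_\theta$ is strictly concave and vanishes exactly at $0$ and $1$. Its slope at zero is $D_\theta=D_{\rm KL}(l(\cdot|\theta^*)\|l(\cdot|\theta))$. As $s$ goes from $0$ to $\infty$, the ratio $(1-\delta)G_\theta(s)/s$ decreases from $D_\theta$ to $-\operatorname{ess\,sup}\xi(\theta)<0$. Hence $C_\delta(\theta)$ is positive and is attained at some $s_\theta>0$. The convex function $R_\theta$ decreases strictly from $D_\theta$ at $\beta=0$ to zero at $\beta=C_\delta(\theta)$, and it is negative afterwards.

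### B. A Guarantee for Every Rule

*Theorem 1:* Fix $\theta\ne\theta^*$. Let $g(u)=\min_i[-\log\mathbb Ee^{u\xi_i(\theta)}]$, and define $R$ from $g$ by (5). Let $\beta>0$ and $0\le v<R(\beta)$. There are $s,c,b_0>0$, depending only on $g,\delta,\beta,v$, with the following property. For $b\ge b_0$, every rule on every graph with $\Delta\le e^{\beta b}$ satisfies

$$\mathbb Ee^{sr_i^t}\le\exp\Big(cb+s\max_jx_j^0-sbvt\Big)\quad\text{for all }i,t.\tag{6}$$

Consequently, with probability at least $1-\zeta$,

$$r_i^t\le\max_jx_j^0-bvt+\frac{cb+\log(2Mt^2/\zeta)}{s}\quad\text{for all }i,t.\tag{7}$$

In particular, $\liminf_t-\frac1t\log\mu_i^t(\theta)\ge bv$ almost surely.

*Proof:* See Appendix A. □

The graph may be directed and arbitrarily large. The selected edges need not satisfy any connectivity condition.

*Remark 1:* A weaker bound holds for BayGO at every batch size. Put $\phi_t=\max_i\mathbb Ee^{sr_i^t}$. Since $x_i^t\le\delta r_i^t+(1-\delta)\max_{j\in\mathcal S_i}r_j^t$, Hölder's inequality gives
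$$\phi_{t+1}\le e^{-bg(s)}\phi_t^\delta(\Delta\phi_t)^{1-\delta}.$$
Identical agents therefore reject $\theta$ whenever $\log\Delta<bC_0(\theta)/(1-\delta)$. This exponent is never sharp, because strict concavity gives $G_\theta(s)>g_\theta(s)/(1-\delta)$ for $s>0$.

### C. BayGO Attains the Worst Case

*Theorem 2:* Let $\Theta=\{\theta^*,\theta\}$, and fix a model $l$. Let $\beta>0$, and let $v\ge0$ satisfy $v>R_\theta(\beta)$. There is $b_0$, depending only on $l,A,\delta,\beta,v$, such that the following holds for $b\ge b_0$. On any complete graph in which at least $e^{\beta b}$ agents have model $l$, and from any priors, BayGO satisfies

$$\limsup_{t\to\infty}-\frac1t\log\mu_i^t(\theta)\le bv\quad\text{almost surely, for every }i.\tag{8}$$

If $\beta>C_\delta(\theta)$, we may take $v=0$, and then

$$\liminf_{t\to\infty}\max_i\mu_i^t(\theta^*)=0\ \text{ almost surely},\qquad\liminf_{t\to\infty}\mathbb P\Big(\max_i\mu_i^t(\theta^*)<\tfrac12\Big)>0.\tag{9}$$

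*Proof:* See Appendix B. □

By (9), the whole network returns infinitely often to near certainty in the false hypothesis. The agents without model $l$ may be arbitrarily numerous and much better informed.

Theorems 1 and 2 together give the rate below the threshold.

*Corollary 1:* Let $K=2$, $0<\beta<C_\delta(\theta)$, and $\epsilon>0$. Consider $\lceil e^{\beta b}\rceil$ agents with a common model, running BayGO on the complete graph. For all large $b$, almost surely, every limit point of $-\frac1{bt}\log\mu_i^t(\theta)$ is within $\epsilon$ of $R_\theta(\beta)$.

Since $R_\theta(\beta)<D_\theta$, these agents learn more slowly than they would alone. By Theorem 1, no rule on any graph of the same degree is slower, to first order in $b$.

The following heuristic explains the result. When all agents favor $\theta^*$, nearly all of them select the agent with the largest belief in $\theta$. An agent that keeps doing so has log-odds equal to a common term plus its private discounted sum $\sum_k\delta^k\lambda_i^{t-k}$. In each round, the common term moves by $1-\delta$ times the largest private sum. Each private sum is positive with probability about $e^{-bC_\delta(\theta)}$, so the drift changes sign at about $e^{bC_\delta(\theta)}$ agents. The proof must also handle the agents near the maximum, who select someone else.

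### D. The Critical Degree

Suppose that all agents share a model $l$. Let $\Delta_{\rm any}(b)$ be the smallest maximum degree of a connected undirected graph on which some rule is inconsistent. Let $\Delta_{\rm BayGO}(b)$ be the same quantity for BayGO.

*Theorem 3:* Let $K\ge2$, and let the distributions $l(\cdot|\theta)$ be pairwise distinct. Then

$$\lim_{b\to\infty}\frac{\log\Delta_{\rm any}(b)}b=\lim_{b\to\infty}\frac{\log\Delta_{\rm BayGO}(b)}b=\min_{\theta\ne\theta^*}C_\delta(\theta).\tag{10}$$

*Proof:* See Appendix C. □

For $K\ge3$, the failure we exhibit is weaker than (9). It occurs with probability at least $1/2$, from a suitable common prior, on complete graphs whose size exponent is slightly above (10).

## IV. Numerical Evaluation

We evaluate (5) for binary samples that indicate the true hypothesis with probability $p>1/2$. With $a=\log\frac p{1-p}$,

$$g_\theta(u)=\log\frac{\cosh(a/2)}{\cosh(a(u-1/2))}.$$

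As $a\to0$, we have $g_\theta(u)\approx D_\theta u(1-u)$. For this quadratic, (5) gives

$$C_\delta=\frac{D_\theta}4\cdot\frac{1+\delta}{1-\delta},\qquad R(\beta)=D_\theta\Big(1-\sqrt{\beta/C_\delta}\Big).$$

In this regime, a complete network whose size is the square root of the critical size retains about 29% of the rate of an isolated agent.

For $p=0.6$ and $\delta=1/2$, the exact series gives $C_\delta\approx0.061$, while Remark 1 gives only $0.041$. Asymptotically, the critical degree doubles with about every 11 additional samples per batch. These figures evaluate limiting formulas. They are not predictions for the small networks simulated in [1].

## V. Conclusion

Choosing neighbors from the data is safe up to a degree that is exponential in the batch size, and the exponent is the discounted Chernoff information. For large $\Delta$, batches slightly larger than $\log\Delta/\min_\theta C_\delta(\theta)$ protect every rule, and BayGO shows that the constant cannot be reduced. Our sharp results hold for fixed $\delta$ and growing $b$, with agents that can each identify the truth. The exact threshold at small batch sizes and the case of merely global identifiability remain open.

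## Appendix

### A. Proof of Theorem 1

We use only recursion (4), the independence of the $\lambda_j^\tau$, and the bound $\mathbb Ee^{u\lambda_j^\tau}\le e^{-bg(u)}$ for $u\ge0$, where $g$ is concave and $|g(u)|=O(u)$. The theorem therefore also applies to any fixed linear combination of the processes $r(\theta)$.

*Step 1: Constants.* Put $h(u)=g(u)-vu$ and $y_j^\tau=\lambda_j^\tau+bv$, so that $\mathbb Ee^{uy_j^\tau}\le e^{-bh(u)}$. Since $v<R(\beta)$, some $s>0$ satisfies $\sum_kh(\delta^ks)>\beta$. Deleting initial nonpositive terms preserves this inequality, so we may assume $h(s)>0$. By concavity, $h>0$ on $(0,s]$.

Let $H_n=\sum_{k<n}h(\delta^ks)$. Choose $\beta'>\beta$ and an integer $n_0$ with $H_{n_0}\ge\beta'$ and $n_0h(s)\ge\beta'$. Set $L=n_0^2$. If $L=n_1+\dots+n_p$ with positive integers $n_q$, then either $p\ge n_0$ or some $n_q\ge n_0$. In both cases,

$$H_{n_1}+\dots+H_{n_p}\ge\beta'.\tag{11}$$

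*Step 2: One agent over $L$ rounds.* For an agent $j$ and a round $T$, let $n=\min(L,T)$ and define

$$X_{j,T}=\max\Big\{\sum_{k<n}w_ky_j^{T-k}:\ w_0=1,\ \ \delta w_{k-1}\le w_k\le1\text{ for }1\le k<n\Big\}.$$

The maximum is attained at a vertex of this $(n-1)$-dimensional polytope. The two constraints with the same $k$ cannot both be tight, so at a vertex exactly one is tight for each $k$. Hence there are at most $2^L$ vertices, and each is a concatenation of runs $(1,\delta,\dots,\delta^{n_q-1})$. Summing over the vertices and using (11) gives

$$\mathbb Ee^{sX_{j,T}}\le\begin{cases}2^Le^{-b\beta'},&T\ge L,\\2^L,&T<L.\end{cases}\tag{12}$$

*Step 3: A backward walk.* Fix a realization of all samples and weights. Let $Z_t=i,Z_{t-1},\dots,Z_1$ be the Markov chain that moves from $Z_\tau$ to $Z_{\tau-1}$ according to $W^{\tau-1}$. Write $\mathbf P$ and $\mathbf E$ for its law and expectation. By (4),

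$$r_i^t+bvt\le\max_jx_j^0+\mathbf E\sum_{\tau=1}^ty_{Z_\tau}^\tau.\tag{13}$$

Scan the rounds from $t$ down to $1$. If $Z_T=j$ and the cell $(j,T)$ is not yet covered, *open the episode* $(j,T)$. This episode covers the cells $(j,T-k)$ for $0\le k<\min(L,T)$. The opened episodes cover disjoint sets of cells, and together they cover every visited cell.

Let $O_{j,T}$ be the event that $(j,T)$ is opened. It is determined by $Z_t,\dots,Z_T$. If it has positive probability, put $w_k=\mathbf P(Z_{T-k}=j\mid O_{j,T})$. By the Markov property and $W_{jj}^\tau\ge\delta$, these numbers satisfy the constraints of Step 2. Therefore

$$\mathbf E\sum_{\tau=1}^ty_{Z_\tau}^\tau\le\sum_{j,T}\mathbf P(O_{j,T})X_{j,T}\le\max_{\ell\in\mathcal L}\sum_{(j,T)\in\ell}X_{j,T}.\tag{14}$$

Here $\mathcal L$ is the family of episode lists produced by paths from $(i,t)$ that stay in place or follow an edge at each step. This family is deterministic, so the right side of (14) does not depend on the rule.

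*Step 4: Counting.* Every list begins with $(i,t)$. Suppose a later episode $(j,T)$ is opened. The cell visited in round $T+1$ is covered by an episode opened in one of the rounds $T+1,\dots,T+L$. That episode is among the last $L$ entries of the list so far, and $j$ is its agent or a neighbor of its agent. Also, $T$ is at most $L$ below the previous opening time. Thus $\mathcal L$ has at most $(L^2(\Delta+1))^p$ lists of length $p$.

Within a list, the variables $X_{j,T}$ are independent, because they use disjoint cells. Fewer than $L$ of them have $T<L$. By (12)–(14),

$$\mathbb E\exp\Big(s\big(r_i^t+bvt-\max_jx_j^0\big)\Big)\le e^{b\beta'L}\sum_{p\ge1}\Big(L^22^L(\Delta+1)e^{-b\beta'}\Big)^p.$$

For $\Delta\le e^{\beta b}$ and large $b$, the series is at most one. This proves (6) with $c=\beta'L$. Markov's inequality and a union bound over $i$ and $t$ give (7). The last claim follows from $\mu_i^t(\theta)\le\exp(\max_jr_j^t)$. □

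### B. Proof of Theorem 2

We first prove two lemmas for BayGO on the complete graph. They allow any $K$, so that Appendix C can use them as well.

Fix $\theta\ne\theta^*$, write $r_i^t=r_i^t(\theta)$, and put

$$u_t=\max_ir_i^t,\qquad d_t=u_t-\min_ir_i^t,\qquad m_t=\min_{x\in[u_t-d_t,\,u_t]}\sigma'(x).$$

Let $f_i(x)=\log(1+e^x)-\sigma(r_i^t)x$. Call round $t$ *regular* if there are numbers $\gamma_i$ such that

$$\big|D_{\rm KL}(\nu_i^t\|\nu_j^t)-f_i(r_j^t)-\gamma_i\big|\le m_t/20\quad\text{for all }i,j.\tag{15}$$

For $K=2$, every round is regular: the left side vanishes when $-\gamma_i$ is the entropy of $\nu_i^t$.

Set $q=\max(\delta,1-\delta)$ and $\Gamma=(2A+2)/(1-q)$.

*Lemma 1:* In a regular round $t$, the following hold.

(a) $d_{t+1}\le qd_t+(2A+1)b$. In particular, $d_t\le\Gamma b$ implies $d_{t+1}\le\Gamma b$.

(b) If $d_t\le\Gamma b$, $u_t\le0$, and $r_i^t\le u_t-\log(20\Gamma b)$, then $r_{J(i)}^t\ge u_t-1$.

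*Proof:* Drop the index $t$. Since $D_{\rm KL}(\nu_i\|\nu_i)=0$, the agent $J(i)$ maximizes the divergence over all agents, including $i$. Thus

$$f_i(r_{J(i)})\ge f_i(r_j)-m/10\quad\text{for all }j.\tag{16}$$

Adding (16) for the pairs $(i,J(k))$ and $(k,J(i))$ gives

$$\big(\sigma(r_i)-\sigma(r_k)\big)\big(r_{J(i)}-r_{J(k)}\big)\le m/5.$$

Hence $r_i-r_k$ and $r_{J(i)}-r_{J(k)}$ cannot both exceed one, and so $x_i-x_k\le qd+1$. The next batch adds at most $2Ab$ to this difference. This proves (a).

For (b), suppose $r_{J(i)}<u-1$. Then

$$f_i(u)-f_i(r_{J(i)})=\int_{r_{J(i)}}^u\big(\sigma(x)-\sigma(r_i)\big)\,dx\ge\sigma(u-1)-\Gamma be^{r_i}\ge\Big(\frac1{2e}-\frac1{20}\Big)e^u>\frac{e^u}{10}.$$

Since $m\le\sigma'(u)\le e^u$, this contradicts (16). □

*Lemma 2:* Let $\beta>0$, $v\ge0$, and $v>R_\theta(\beta)$, where $R_\theta$ belongs to a model $l$. Suppose that at least $e^{\beta b}$ agents have model $l$. There are $b_0$ and $c$, depending only on $l,\theta,A,\delta,\beta,v$, such that for $b\ge b_0$ there exist random variables $Y_t\ge0$ with $\mathbb Ee^{Y_t}\le c$ and the following property. Whenever $t\ge t_0\ge1$, $d_{t_0}\le\Gamma b$, and rounds $t_0,\dots,t-1$ are regular,

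$$\min_ir_i^t\ge\min(u_{t_0},0)-bvt-cb(1+Y_t).\tag{17}$$

*Proof:* We find an agent that receives a prescribed sequence of misleading batches. Other agents, called escorts, stay above it, so that Lemma 1(b) applies to it throughout.

*Step 1: The prescribed batches.* Write $g=g_\theta$, $G=G_\theta$, and $B(s)=G(s)-sG'(s)$. The function $B$ is continuous and nonnegative, with $B(0)=0$. By (5),

$$(1-\delta)G'(s)\le R_\theta(\beta)+(1-\delta)\frac{\beta-B(s)}s.$$

Let $s$ increase to the first point where $B=\beta$, or to infinity if there is none. The last term tends to zero. We can therefore fix $s>0$ with $B(s)<\beta$ and $(1-\delta)G'(s)<v$.

Let $I(a)=\sup_{u\in\mathbb R}(ua+g(u))$. Cramér's theorem [15, Theorem 2.2.3] implies that, for fixed $a$ and $\eta>0$, a batch from model $l$ satisfies

$$\mathbb P(|\lambda-ba|<\eta b)\ge e^{-bI(a)-o(b)}.$$

Put $a_k=-g'(\delta^ks)$. This is the mean of an exponential tilt of $\xi(\theta)$. It lies in the interior of the convex hull of the support, where $I$ is finite and continuous. Moreover, $I(a_k)=g(\delta^ks)-\delta^ks\,g'(\delta^ks)\ge0$. Hence

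$$\sum_{k\ge0}I(a_k)=B(s)<\beta,\qquad\sum_{k\ge0}\delta^ka_k=-G'(s)>-\frac v{1-\delta}.$$

Choose $L\ge2$ large, and then $\eta>0$ and $\rho>0$ small. With $\chi=\sum_{k<L}\delta^k$ and $\kappa=6\eta/(1-\delta)$, we obtain

$$\sum_{k<L}\max\{I(a_k),I(a_k+\kappa)\}<\beta,\tag{18}$$

$$\sum_{k<L}\delta^k(a_k-\eta)-\delta^{L-1}\Gamma-\eta\ge-\chi(v-\rho).\tag{19}$$

*Step 2: Good rounds.* Let $\mathcal F_t$ be generated by the samples up to round $t$. Declare round $t$ good if $t\le L$ or $d_{t-L}>\Gamma b$.

Otherwise, the values $x_i^{t-L}$ lie in an interval of length $\Gamma b$. By pigeonhole, we can choose an $\mathcal F_{t-L}$-measurable set $Q$ of at least $e^{\beta b}/(\Gamma b+1)$ agents with model $l$ whose values $x_i^{t-L}$ lie in an interval of length one. For $i\in Q$, we use the following terms.

- Agent $i$ is *on track in round $t-k$* if $|\lambda_i^{t-j}-ba_j|<\eta b$ for all $k\le j<L$. All of $Q$ is on track in round $t-L$.
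- Agent $i$ is an *escort in round $t-k$* if it is on track in round $t-k-1$ and $|\lambda_i^{t-k}-b(a_k+\kappa)|<\eta b$.

Declare $t$ good if some agent is on track in round $t$ and each of the rounds $t-L+1,\dots,t-1$ has an escort. Otherwise call $t$ bad.

Condition on $\mathcal F_{t-L}$ and consider any one of these $L$ requirements. By (18), for some fixed $\beta''<\beta$ and all large $b$, the agents of $Q$ meet it independently, each with probability at least $e^{-\beta''b}$. Thus

$$\mathbb P(t\text{ is bad}\mid\mathcal F_{t-L})\le p_b:=L\exp\Big(-\frac{e^{(\beta-\beta'')b}}{\Gamma b+1}\Big),\tag{20}$$

and $p_b\to0$ as $b\to\infty$.

*Step 3: Drift in a good round.* Suppose that $t>L$ is good and that $d_\tau\le\Gamma b$ for $t-L\le\tau<t$. Suppose also that each round $\tau$ with $t-L<\tau<t$ is regular and has $u_\tau\le0$. Put $\omega=1+2\eta b/(1-\delta)$.

We claim that, for $t-L\le\tau<t$, the agents on track in round $\tau$ have values $x_i^\tau$ within $\omega$ of each other. This holds for $\tau=t-L$. Assume it for $\tau-1$. The value $r^\tau$ of an escort then exceeds that of every agent on track in round $\tau$ by at least

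$$\kappa b-2\eta b-\omega\ge2\eta b-1\ge\log(20\Gamma b),$$

for large $b$. By Lemma 1(b), every such agent selects a neighbor whose value lies in $[u_\tau-1,u_\tau]$. Their pooled values therefore differ by at most $\delta(\omega+2\eta b)+1-\delta\le\omega$. This proves the claim.

In particular, an agent on track in round $t$ has $x_i^\tau\ge\delta r_i^\tau+(1-\delta)(u_\tau-1)$ for $t-L<\tau<t$. It also has $x_i^{t-L}\ge u_{t-L}-\Gamma b$. Unrolling (4) for this agent yields

$$u_t\ge b\sum_{k<L}\delta^k(a_k-\eta)+(1-\delta)\sum_{k=1}^{L-1}\delta^{k-1}(u_{t-k}-1)+\delta^{L-1}(u_{t-L}-\Gamma b).$$

Define $V_t=\chi^{-1}\sum_{k<L}\delta^ku_{t-k}$. Then

$$\chi(V_t-V_{t-1})=u_t-(1-\delta)\sum_{k=1}^{L-1}\delta^{k-1}u_{t-k}-\delta^{L-1}u_{t-L}.$$

Once $\eta b\ge1$, these two displays and (19) give

$$V_t-V_{t-1}\ge-b(v-\rho).\tag{21}$$

*Step 4: Summing the drift.* Assume the hypotheses of (17), and put $\Gamma'=\Gamma+A$. By Lemma 1(a), $d_\tau\le\Gamma b$ on $[t_0,t]$. Hence $|u_\tau-u_{\tau-1}|\le\Gamma'b$ for $t_0<\tau\le t$.

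Let $t_1$ be the last round in $[t_0,t]$ with $u_{t_1}>0$, or $t_0$ if there is none. Then $u_{t_1}\ge\min(u_{t_0},0)$. For $t_1+L\le\tau\le t$, inequality (21) holds at $\tau$ if $\tau$ is good. If $\tau$ is bad, we still have

$$V_\tau-V_{\tau-1}\ge-\Gamma'b\ge-b(v-\rho)-b(\Gamma'+\rho).$$

Let $N_{t,n}$ count the bad rounds in $(t-n,t]$, and set

$$\rho'=\frac{\rho}{\Gamma'+\rho},\qquad Y_t=\max_{0\le n\le t}(N_{t,n}-\rho'n).$$

If $t\ge t_1+L$, sum the increments from $V_{t_1+L-1}$ to $V_t$. These two values are within $L\Gamma'b$ of $u_{t_1}$ and $u_t$, respectively. We obtain

$$u_t\ge u_{t_1}-2L\Gamma'b-bvt-b(\Gamma'+\rho)Y_t.$$

If $t<t_1+L$, the same inequality follows from the bound on the increments of $u$. Since $d_t\le\Gamma b$, this proves (17).

It remains to bound $\mathbb Ee^{Y_t}$. Split $(t-n,t]$ into residue classes modulo $L$. Badness of $\tau$ is $\mathcal F_\tau$-measurable. By (20), the number $N'$ of bad rounds in a class of size $n'$ therefore satisfies $\mathbb Ee^{LN'}\le(1+p_be^L)^{n'}$. Hölder's inequality gives $\mathbb Ee^{N_{t,n}}\le\exp(np_be^L)$. For large $b$ we have $p_be^L\le\rho'/2$, and so

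$$\mathbb Ee^{Y_t}\le\sum_{n\ge0}e^{-\rho'n/2}<\infty.\qquad\square$$

We now prove Theorem 2. All rounds are regular, so Lemma 1(a) gives a deterministic $t_0$ with $d_{t_0}\le\Gamma b$. The value $|u_{t_0}|$ has a deterministic bound. By the Borel-Cantelli lemma, $Y_t\le2\log t$ for all large $t$, almost surely. Since $\mu_i^t(\theta)\ge\sigma(\min_jr_j^t)$, inequality (17) implies (8).

Now take $v=0$, and write $\underline r^t=\min_ir_i^t$. By (17),

$$\lim_{y\to\infty}\ \inf_{t\ge t_0}\mathbb P(\underline r^t\ge-y)=1.\tag{22}$$

Each $\xi_i(\theta)$ is nonconstant and satisfies $\mathbb Ee^{\xi_i(\theta)}=1$. Hence, for some $a>0$, all samples of a round have log-likelihood ratio at least $a$ with a fixed positive probability, independently of the past. Such a round raises $\underline r$ by at least $ab$.

Consequently, for all $y,z>0$ there are $n$ and $p>0$ such that

$$\mathbb P(\underline r^{t+n}>z\mid\mathcal F_t)\ge p\quad\text{on }\{\underline r^t\ge-y\}.$$

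Together with (22), this proves the second part of (9). By (22) and Fatou's lemma, almost surely there is an integer $y$ with $\underline r^t\ge-y$ infinitely often. Lévy's zero-one law then gives $\underline r^t>z$ infinitely often, for every integer $z$. Since $\max_i\mu_i^t(\theta^*)\le e^{-\underline r^t}$, the first part of (9) follows. □

### C. Proof of Theorem 3

Let $C^*$ be the minimum in (10). For $0<\beta<C^*$ and large $b$, Theorem 1 shows that every rule is consistent when $\Delta\le e^{\beta b}$. Also, $\Delta_{\rm any}\le\Delta_{\rm BayGO}$. It therefore suffices to show the following: for every $\beta>C^*$ close enough to $C^*$ and all large $b$, BayGO is inconsistent on the complete graph with $M=\lceil e^{\beta b}\rceil$ agents.

Let $\theta$ attain $C^*$, and let $\psi$ range over $\Theta\setminus\{\theta,\theta^*\}$. We will show that the hypotheses $\psi$ can remain negligible forever, even if they tie with $\theta$ in (10).

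*Step 1: Each pair $(\theta,\psi)$ has a strictly larger threshold.* Put

$$\bar\xi_\psi=\tfrac12\big(s_\theta\xi(\theta)+s_\psi\xi(\psi)\big),$$

and let $\bar G_\psi$ be its function in (5). Applying the Cauchy-Schwarz inequality to each term gives

$$\bar G_\psi(1)\ge\tfrac12\big(C_\delta(\theta)+C_\delta(\psi)\big)\ge C^*.$$

Suppose both inequalities are equalities. Then $C_\delta(\psi)=C_\delta(\theta)$, and $s_\theta\xi(\theta)-s_\psi\xi(\psi)$ is almost surely a constant $a$. The latter implies $C_\delta(\theta)=C_\delta(\psi)-a/(1-\delta)$, so $a=0$. Now $\mathbb Ee^{\xi(\psi)}=1$ gives $g_\theta(s_\theta/s_\psi)=0$, and hence $s_\theta=s_\psi$. Thus $l(\cdot|\psi)=l(\cdot|\theta)$, a contradiction.

Therefore $\bar G_\psi(1)>C^*$ for every $\psi$. Fix any $\beta>C^*$ that is smaller than all these values. Fix $b$ large enough for two applications: Lemma 2 to $\theta$ with $v=0$, and Theorem 1 to each process $\frac12(s_\theta r(\theta)+s_\psi r(\psi))$ with a positive rate. The latter is possible because $\Delta=M-1\le e^{\beta b}$.

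*Step 2: Choice of prior.* Give all agents the prior with $x_i^0(\theta)=0$ and $x_i^0(\psi)=-P$, where $P>0$ will be large. The positive constants $c_1,c_2,\dots$ below may depend on $b$, but not on $P$ or $t$.

Use (7), the bound $\mathbb Ee^{Y_t}\le c$, and a union bound. They give an event $\mathcal E$ of probability at least $1/2$ on which, for all $i,t,\psi$,

$$Y_t\le c_1(1+\log t),\qquad s_\theta r_i^t(\theta)+s_\psi r_i^t(\psi)\le-s_\psi P-c_2t+c_1(1+\log t).\tag{23}$$

*Step 3: All rounds are regular on $\mathcal E$.* We have $d_1\le2Ab\le\Gamma b$ and $u_1\ge-Ab$. Suppose that rounds $1,\dots,t-1$ are regular. Lemma 1(a) gives $d_t\le\Gamma b$. Then (17) with $t_0=1$ and (23) give, for all $i$ and $\psi$,

$$r_i^t(\theta)\ge-c_3(1+\log t),\qquad r_i^t(\psi)\le-P-c_4t+c_5(1+\log t).\tag{24}$$

Write $r_j=r_j^t(\theta)$, $E_j=\sum_\psi e^{r_j^t(\psi)}$, and $\pi=\max_jE_j/(1+e^{r_j})$. With $-\gamma_i$ the entropy of $\nu_i^t$,

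$$D_{\rm KL}(\nu_i^t\|\nu_j^t)=\gamma_i+\log(1+e^{r_j}+E_j)-\nu_i^t(\theta)r_j-\sum_\psi\nu_i^t(\psi)r_j^t(\psi).$$

The logarithm differs from $\log(1+e^{r_j})$ by at most $\pi$. Both $|\nu_i^t(\theta)-\sigma(r_i)|$ and $\sum_\psi\nu_i^t(\psi)$ are at most $\pi$. All log-odds have absolute value at most $P+Abt$. The left side of (15) is therefore at most $\pi(1+2P+2Abt)$.

Since $\log\sigma'$ is 1-Lipschitz, we have $m_t\ge e^{-\Gamma b}\sigma(r_j)/(1+e^{r_j})$ for every $j$. By (24),

$$\frac\pi{m_t}\le e^{\Gamma b}\max_jE_j(1+e^{-r_j})\le c_6t^{c_6}e^{-P-c_4t}.$$

Choose $P$ so large that

$$c_6t^{c_6}(1+2P+2Abt)e^{-P-c_4t}\le\tfrac1{20}\quad\text{for all }t\ge1.$$

Then round $t$ is regular, which completes the induction.

*Step 4: Failure.* On $\mathcal E$, inequality (17) now gives $\min_ir_i^t(\theta)\ge-Ab-cb(1+Y_t)$ for all $t$. By Fatou's lemma, $\liminf_tY_t<\infty$ almost surely. Hence, with probability at least $1/2$, the ratio $\mu_i^t(\theta)/\mu_i^t(\theta^*)$ tends to zero for no agent $i$. BayGO is therefore inconsistent. Letting $\beta$ decrease to $C^*$ proves (10). □
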